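# A Short Proof of Ubhaya's Duality Theorem for Best Approximation from Nonconvex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best approximation in a weighted uniform norm is considered from a cone, not necessarily convex, each of whose constraints bounds one function value by the largest of finitely many nonnegative combinations of other values. Ubhaya proved that the duality gap vanishes, and identified the maximal best approximation, provided that an explicit trial function lies in the cone. A short self-contained proof of this theorem is given under the same hypothesis. The lower bound and the best approximation are both obtained from a single equivalence. If the hypothesis holds for every function outside the cone and certain weighted sums of the coefficients are bounded, the maximal best approximation is shown to be Lipschitzian. An example shows that the Lipschitz constant originally stated can fail for a nonconstant weight.

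## 1. INTRODUCTION

A duality theorem in approximation expresses the distance from a function $f$ to a set $K$ through the functionals which define $K$. Ubhaya [8, Theorem 3.1] obtained such a theorem for a class of cones which includes the quasi-convex, convex, sub-additive, and isotone functions. It states that the distance equals the value $\alpha(f)$ of a sup-min dual problem whenever a certain function constructed from $f$ belongs to $K$, and that this function is then the maximal best approximation. In this article we give a short proof of that theorem in its full generality.

Let $S$ be a nonempty set, let $0<w<\infty$ be a function on $S$, and put $u=1/w$. Denote by $B$ the space of real functions $f$ on $S$ with $\|f\|=\sup\{w(s)|f(s)|:s\in S\}<\infty$. For $r\ge0$,

$$\|f-k\|\le r\iff f-ru\le k\le f+ru. \tag{1.1}$$

For $K\subset B$, let $d(f,K)=\inf\{\|f-k\|:k\in K\}$. A best approximation to $f$ from $K$ is *maximal* if it majorizes every other one. A *$K$-minorant* of $g$ is an element $k\in K$ with $k\le g$.

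The idea of the proof can be seen in a single constraint $k(s)\le k(t)$. Some $k$ in the interval (1.1) satisfies it exactly when the lower end of the interval at $s$ does not exceed the upper end at $t$, that is, when

$$f(s)-f(t)\le r\,(u(s)+u(t)).$$

The coefficient of $r$ is the norm of the functional $k\mapsto k(s)-k(t)$. Thus the dual value is the least radius at which the two ends of the interval pass this test. The same is true of all the cones of [8]; see (2.5) below.

The only earlier proof of the theorem known to us is the one in [8]. There the lower bound on $d(f,K)$ comes from a theory of unions and intersections of half-spaces in a general normed space (Propositions 2.2 and 2.3, Lemma 2.1, and Theorem 2.1 of [8]). The upper bound comes from a separate estimate and a minorant argument (Propositions 3.2 and 3.4 of [8]). We replace both parts by the equivalence (2.5), used once in each direction. The operator $g\mapsto g^0$, its elementary properties, and the formula for the norms of the functionals are taken from [8]. The forward implication in (2.5) is a rearrangement of a calculation in Proposition 3.4 of that article.

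Comparing the ends of an order interval is itself a known method. For max-min relational equations, Cuninghame-Green and Cechlárová [4] expressed a Chebyshev distance as the least radius at which the lower end lies below the image of the upper end under an idempotent isotone map. Baaj [1, Eq. (21) and Proposition 5] restates this result and deduces the greatest best approximation, and the last steps of our proof follow the same pattern. Here the map need not be idempotent, and the test determines the dual value whether or not there is a duality gap. The method also appears as the feasibility test of weighted isotonic regression [6, Section 2] and in the sandwich theorems of [2, 5]. For the relation between greatest minorants and unweighted uniform approximation, see [3, 7]. No result from these works is used in our proofs.

Section 2 contains the duality theorem and its proof. In Section 3 we derive a Lipschitz estimate, and show that the one in [8, Theorem 3.3] needs a correction when $w$ is not constant. Section 4 treats convex cones and infinite families of functionals.

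## 2. DUALITY IN UNIFORM APPROXIMATION

Let $P$ be a nonempty index set. With each $p\in P$ are given a nonempty countable set $A_p\subset S$, a point $s_p\in S\setminus A_p$, and a nonempty finite set $Q_p$ of nonnegative functions $q$ on $A_p$ satisfying

$$|q|=\sum_{t\in A_p}q(t)u(t)<\infty .$$

For $g\in B$ write $\langle q,g\rangle=\sum_{t\in A_p}q(t)g(t)$. This series converges absolutely, and $|\langle q,g\rangle|\le|q|\,\|g\|$. Define

$$x^*_{p,q}(g)=g(s_p)-\langle q,g\rangle,\qquad \hat x_p=\min_{q\in Q_p}x^*_{p,q},$$

$$K=\{k\in B:\hat x_p(k)\le0\text{ for all }p\in P\}.$$

This is the setting of [8], except that we allow different indices to carry the same pair $(A_p,s_p)$. The value of the dual problem is

$$\alpha(f)=\sup_{p\in P}\ \min_{q\in Q_p}\ \frac{x^*_{p,q}(f)}{\|x^*_{p,q}\|},\qquad f\in B. \tag{2.1}$$

Note that $|\alpha(f)|\le\|f\|$. For $g\in B$, define $g^0:S\to[-\infty,\infty)$ by

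$$g^0(s)=\min\Big\{g(s),\ \inf_{p:\,s_p=s}\ \max_{q\in Q_p}\langle q,g\rangle\Big\}, \tag{2.2}$$

where $\inf\emptyset=\infty$. The map $g\mapsto g^0$ preserves order because each $q$ is nonnegative. Also $g^0\le g$, with equality exactly when $g\in K$. Hence

$$k\in K,\ k\le g\quad\Longrightarrow\quad k=k^0\le g^0. \tag{2.3}$$

**THEOREM 2.1** (Ubhaya's duality theorem). *Let $f\in B\setminus K$ and $h=f+\alpha(f)u$. Then $0<\alpha(f)\le d(f,K)$, and $h^0\in B$ with $\|h-h^0\|\le2\alpha(f)$. If $h^0\in K$, then*

$$d(f,K)=\alpha(f),$$

*and $h^0$ is both the greatest $K$-minorant of $h$ and the maximal best approximation to $f$ from $K$.*

**COROLLARY.** *Let $f\in B\setminus K$ and $h^0\in K$. Suppose that $\|\hat x_p\|=\sup\{|\hat x_p(g)|:\|g\|\le1\}$ equals $\|x^*_{p,q}\|$ for all $p\in P$ and $q\in Q_p$. Then $d(f,K)=\sup\{\hat x_p(f)/\|\hat x_p\|:p\in P\}$.*

*Proof.* The triangle inequality gives $\|x^*_{p,q}\|\le u(s_p)+|q|$. Since $s_p\notin A_p$, this bound is attained at the function equal to $u$ at $s_p$ and to $-u$ elsewhere. Therefore, for $r\ge0$,

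$$x^*_{p,q}(f)-r\|x^*_{p,q}\|=(f-ru)(s_p)-\langle q,f+ru\rangle. \tag{2.4}$$

By (2.1), $\alpha(f)\le r$ means that for each $p$ some $q\in Q_p$ makes the left side nonpositive. By (2.2) and $f-ru\le f+ru$, the same statement about the right side means that $f-ru\le(f+ru)^0$. Thus

$$\alpha(f)\le r\iff f-ru\le(f+ru)^0. \tag{2.5}$$

Since $f\notin K$, the case $r=0$ gives $\alpha(f)>0$.

If $k\in K$ and $r=\|f-k\|$, then $f-ru\le k\le(f+ru)^0$ by (1.1) and (2.3). So $\alpha(f)\le r$ by (2.5), and hence $\alpha(f)\le d(f,K)$.

Now take $r=\alpha(f)$ in (2.5). We obtain

$$f-\alpha(f)u\le h^0\le h=f+\alpha(f)u.$$

Hence $h^0\in B$, $\|h-h^0\|\le2\alpha(f)$, and $\|f-h^0\|\le\alpha(f)$. If $h^0\in K$, it follows that $d(f,K)=\alpha(f)$ and that $h^0$ is a best approximation. Every best approximation is then a $K$-minorant of $h$ by (1.1), and every $K$-minorant of $h$ lies below $h^0$ by (2.3). This proves the theorem.

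For the corollary, take the common denominator outside the minimum in (2.1). ∎

Theorem 3.1 of [8] assumes $h^0\in K$ for every $f\in B\setminus K$, so it is contained in Theorem 2.1. The alternative duality formulas in [8, Theorem 3.2] are (2.1) with the indices $p$ grouped according to $s_p$.

## 3. LIPSCHITZIAN SELECTIONS

In this section we assume that $(f+\alpha(f)u)^0\in K$ for every $f\in B\setminus K$. Let $T(f)$ denote the maximal best approximation to $f$. Then

$$T(f)=(f+d(f,K)u)^0,\qquad f\in B. \tag{3.1}$$

For $f\notin K$ this is Theorem 2.1, and for $f\in K$ both sides equal $f$. Define

$$\sigma_w=\sup\Big\{\sum_{t\in A_p}q(t)\frac{w(s_p)}{w(t)}:p\in P,\ q\in Q_p\Big\},$$

so that $|q|\le\sigma_wu(s_p)$ for $q\in Q_p$.

**THEOREM 3.1** (Lipschitzian selection). *Under the assumption of this section, if $\sigma_w<\infty$, then*

$$\|T(f)-T(g)\|\le2\max\{1,\sigma_w\}\,\|f-g\|,\qquad f,g\in B.$$

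*Proof.* Put $h=f+d(f,K)u$, $k=g+d(g,K)u$, $\delta=2\|f-g\|$, and $m=\max\{1,\sigma_w\}$. Since $|d(f,K)-d(g,K)|\le\|f-g\|$, we have $h\le k+\delta u$. Hence, whenever $s_p=s$ and $q\in Q_p$,

$$\langle q,h\rangle\le\langle q,k\rangle+\delta|q|\le\langle q,k\rangle+m\delta u(s).$$

Together with $h\le k+m\delta u$ and (2.2), this gives $h^0\le k^0+m\delta u$. Exchange $f$ and $g$ and apply (3.1). ∎

In [8, Theorem 3.3] this estimate is stated with $\sigma=\sup_{p,q}\sum_t q(t)$ in place of $\sigma_w$. The two numbers agree when $w$ is constant, and our theorem then gives that statement. For general $w$, the proof in [8] loses the ratios $w(s_p)/w(t)$ when it bounds $w(s_p)\langle q,h-k\rangle$. The next example shows that they cannot be omitted.

**EXAMPLE 3.1.** Let $I$ be a nonempty set of positive integers and $S=I\cup\{a,b,c\}$, where $a,b,c$ are three further points. Let $w(n)=n$ for $n\in I$, and $w=1$ at $a,b,c$. Take the pairs $(A_p,s_p)$ to be $(\{c\},b)$ and $(\{a\},n)$, $n\in I$, each with the single coefficient $q=1$. Then

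$$K=\{k\in B:k(b)\le k(c),\ k(n)\le k(a)\text{ for }n\in I\},$$

with $\sigma=1$ and $\sigma_w=\sup I$.

For any $g\in B$, we have $g^0(n)=\min\{g(n),g(a)\}$, $g^0(b)=\min\{g(b),g(c)\}$, and $g^0=g$ at $a$ and $c$. So $g^0$ satisfies the constraints. Since $(f+\alpha(f)u)^0\in B$ for $f\notin K$ by Theorem 2.1, the assumption of this section holds.

For $0\le\varepsilon\le1$, let $f_\varepsilon$ vanish on $I$, and put

$$f_\varepsilon(a)=-1+\varepsilon,\qquad f_\varepsilon(b)=1+\varepsilon,\qquad f_\varepsilon(c)=-1-\varepsilon.$$

The quotients in (2.1) are $1+\varepsilon$ and $(1-\varepsilon)/(1+1/n)$, so $\alpha(f_\varepsilon)=1+\varepsilon$. By (3.1), $T(f_\varepsilon)$ equals $\min\{(1+\varepsilon)/n,\,2\varepsilon\}$ at $n$, equals $2\varepsilon$ at $a$, and vanishes at $b$ and $c$. In particular $T(f_0)=0$, and

$$\|f_\varepsilon-f_0\|=\varepsilon,\qquad\|T(f_\varepsilon)-T(f_0)\|=\sup_{n\in I}\min\{1+\varepsilon,\,2n\varepsilon\}.$$

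If $I=\{N\}$ and $\varepsilon=1/(2N)$, the ratio of the second norm to the first is $2N=2\sigma_w$. Thus the constant in Theorem 3.1 is attained, and for $N\ge2$ the constant $2\max\{1,\sigma\}=2$ fails on a four-point set. If $I$ is infinite, the second norm equals $1+\varepsilon$ for $0<\varepsilon\le1$. Then $T$ is not even continuous, although $\sigma=1$.

## 4. EXTENSIONS

Consider first a convex cone

$$K=\{k\in B:x^*_{p,q}(k)\le0\text{ for all }p\in P,\ q\in Q_p\},$$

where the sets $Q_p$ may be infinite. As in [8], use the pairs $(p,q)$ as new indices, each carrying one functional. Then the minimum over $q$ in (2.1) becomes a supremum, and the maximum over $q$ in (2.2) becomes an infimum. If $f\in B\setminus K$ and $h^0\in K$, Theorem 2.1 gives

$$d(f,K)=\sup_{p,q}\ x^*_{p,q}(f)/\|x^*_{p,q}\|,$$

which is the duality formula of [8, Theorem 3.4].

For the nonconvex cones of Section 2, finiteness of $Q_p$ may be weakened to boundedness.

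**PROPOSITION 4.1.** *Let each $Q_p$ be nonempty, possibly infinite, with $\sup\{|q|:q\in Q_p\}<\infty$. Read minima and maxima over $Q_p$ as infima and suprema. Then Theorem 2.1, its corollary, and Theorem 3.1 remain valid under their other hypotheses.*

*Proof.* Finiteness was used only in passing from (2.4) to (2.5). Fix $p$, and let $c_q$ be the common value of the two sides of (2.4). The norms $\|x^*_{p,q}\|=u(s_p)+|q|$, $q\in Q_p$, are bounded above and bounded away from zero. Hence $\inf_q c_q/\|x^*_{p,q}\|\le0$ if and only if $\inf_q c_q\le0$. The first condition holds for all $p$ exactly when $\alpha(f)\le r$. The second holds for all $p$ exactly when $f-ru\le(f+ru)^0$. This is (2.5). ∎

The boundedness assumption cannot simply be dropped. Let $S=\{s,t\}$ and $w=1$, and take the single pair $(\{t\},s)$ with coefficients $q=1,2,\dots$. Then $K=\{k:k(s)\le\sup_n nk(t)\}$, and $g^0\in K$ for every $g$. The function with $f(s)=1$ and $f(t)=0$ is not in $K$, but it enters $K$ when $f(t)$ is increased by any positive amount. It therefore has no best approximation.
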